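# Round Shadows and the Matrix-Vector Complexity of Affine Constraints over a Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many products with $A$ and $A^T$ are needed to minimize a convex function subject to $Ax=b$ and $x\in\mathcal X$. The objective and the compact convex set $\mathcal X$ are known, the problem is feasible, $A\mathcal X$ has Euclidean diameter at most one, and all other computation is free. Let $\tau_j$ be the largest ratio of inradius to diameter among the $j$-dimensional linear images of $\mathcal X$, and let $\kappa(\varepsilon)$ be the least $j$ with $\tau_j/j\le\varepsilon$. For every $\mathcal X$, reaching $\|Ax-b\|\le\varepsilon$ requires at least $c\kappa(\varepsilon)-3$ products, even with randomization, and $C\beta\kappa(\varepsilon)$ products suffice deterministically. Here $c,C$ are absolute constants, and $\beta$ is at most the UMD constant of the norm with unit ball $\mathcal X-\mathcal X$. An objective costs one further logarithmic factor. The bounds match up to constants depending on $p$ for $\ell_p$ balls with $1<p<\infty$, and up to logarithms of the dimension for simplices, their products and the spectrahedron. For deterministic methods, $\beta$ cannot be replaced by a constant in general. No set of dimension at least $4k+12$ allows a worst-case residual below $ck^{-3/2}$ after $k$ products.

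**Keywords:** constrained optimization, primal-dual mirror methods, oracle complexity, martingales, convex geometry

## 1. Introduction

### 1.1 Problem statement

We study the problem
$$\min_x f(x),\quad\text{s.t. } Ax=b,\ x\in\mathcal X,\tag{1}$$
where
$$\begin{cases}\mathcal X\subset\mathbb R^n\text{ is compact and convex, with at least two points},\\ f:\mathcal X\to\mathbb R\text{ is continuous and convex, possibly nonsmooth},\\ A\in\mathbb R^{m\times n}\text{ and }\|A(x-x')\|\le1\text{ for all }x,x'\in\mathcal X,\\ \text{the problem is feasible, with optimal value }f^*.\end{cases}\tag{2}$$
The norm is Euclidean, and the third condition only fixes the scale.

A method knows $\mathcal X$, $f$ and $b$. It learns about $A$ only through *products* $Au$ or $A^Ty$ with adaptively chosen vectors, and it returns a point $\hat x\in\mathcal X$. Arithmetic is exact, and only products are counted.

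For $f=0$, let $R_k(\mathcal X)$ be the infimum, over deterministic methods with $k$ products, of the worst-case residual $\|A\hat x-b\|$. The worst case ranges over all $m$, $A$ and $b$ satisfying (2). Let $\mathcal N_{\mathcal X}(\varepsilon)$ be the least number of products with which a deterministic method guarantees residual at most $\varepsilon$.

### 1.2 Historical presentation

Krichene, Bayen and Bartlett (2015) introduced accelerated mirror dynamics to adapt acceleration to the geometry of a constraint set. Zhao, Liao, He and Li (2022) extended them to problem (1), with $O(1/t^2)$ decay of the Lagrangian gap and of the squared residual. Without a set constraint, Boţ and Nguyen (2021) obtained $O(1/t^2)$ for the residual itself. These exponents do not depend on $\mathcal X$, and they change when time is rescaled. They leave open how much acceleration a given geometry allows once the uses of $A$ are counted.

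For the Euclidean ball the optimal residual has order $1/k$ (Nemirovsky, 1992; see also Ouyang and Xu, 2021). Lower bounds for randomized Euclidean solvers were given by Braverman et al. (2020), Dereziński, Epperly and Meyer (2026), and Shamir (2026). For general symmetric sets, d'Aspremont, Guzmán and Jaggi (2018) gave affine-invariant accelerated methods, whose residual bounds are no better than order $1/k$.

The simplex behaves differently. Karmarkar, O'Carroll and Sidford (2026) solved $\ell_2$-$\ell_1$ games with $\tilde O(\varepsilon^{-2/3})$ products, which gives residual $\tilde O(k^{-3/2})$. Kornowski and Shamir (2025) proved a matching deterministic exponent, and Wu and Fang (2026) extended it to randomized methods. Ouyang (2026) and Loginov et al. (2026) found fast rates for quadratics over $\ell_p$ balls with $p<2$, under the stronger assumption of a bounded spectral norm.

Those results concern particular sets. In online learning, martingale type gives a theory for general sets (Srebro, Sridharan and Tewari, 2011), and the UMD property governs adaptive regret (Foster, Rakhlin and Sridharan, 2017). We know of no comparable theory for problem (1). This paper shows that, up to a martingale constant, the only obstruction to fast convergence is the Euclidean one, placed inside a linear image of $\mathcal X$. The contributions are as follows.

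- Under (2), for every $\mathcal X$ and $k\ge16$, we prove
$$c\,\frac{\tau_{2k+6}(\mathcal X)}{k}\le R_k(\mathcal X)\le C\beta(\mathcal X)\,\frac{\tau_{\lfloor k/16\rfloor}(\mathcal X)}{k}.\tag{3}$$
The quantities $\tau_j$ and $\beta$ are defined in Section 2. This determines $\mathcal N_{\mathcal X}(\varepsilon)$ within a factor $O(\beta)$ and an additive constant (Theorem 10). The lower bound also holds for randomized methods.

- The upper bound comes from a primal-dual method with orthogonal residuals. It handles an objective at a logarithmic cost. Its general selection rule is obtained from a fixed point theorem and is not claimed to be efficient. For $\ell_p$ balls with $1<p\le2$ and for the simplex, an explicit mirror map loses only a further factor $\log k$.

- For fixed $1<p<\infty$ and $k\le cn$, the optimal residual on the $\ell_p^n$ ball has order $\min\{k^{-1},n^{1-1/p}k^{-3/2}\}$. On the $d\times d$ spectrahedron, for $k\le cd^2$, it is $\min\{k^{-1},\sqrt d\,k^{-3/2}\}$ up to a factor $O(\log d)$.

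When $\beta(\mathcal X)$ is large, (3) leaves a gap. We show that the lower bound is then not always attained by deterministic methods, but we do not determine the complexity of every such set.

Section 2 collects the geometric tools. Section 3 presents the method and its convergence rate. Section 4 proves the lower bounds and the main theorem, and Section 5 evaluates the bounds on examples.

## 2. Preliminaries

### 2.1 Round shadows

For $j\ge1$, define
$$\tau_j(\mathcal X)=\sup\{r\ge0:\ \exists\,G\in\mathbb R^{j\times n},\ \operatorname{diam}(G\mathcal X)\le1,\ G\mathcal X\text{ contains a ball of radius }r\text{ in }\mathbb R^j\}.$$
We call $G\mathcal X$ a *shadow* of $\mathcal X$. The sequence $\tau_j$ is nonincreasing, is at most $1/2$, and vanishes for $j>\dim\mathcal X$. Put
$$\kappa_{\mathcal X}(\varepsilon)=\min\{j\ge1:\ \tau_j(\mathcal X)/j\le\varepsilon\}.$$

We use three classical facts about convex bodies in $\mathbb R^d$, where $\mathbb B$ is the Euclidean unit ball.

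- $\operatorname{vol}(K-K)\le4^d\operatorname{vol}K$ (Rogers and Shephard, 1957).
- If $L=-L$, then $\operatorname{vol}L\cdot\operatorname{vol}L^\circ\le(\operatorname{vol}\mathbb B)^2$ (Santaló's inequality).
- If $d=2j$, $D=-D\supset\mathbb B$ and $\operatorname{vol}D\le V^d\operatorname{vol}\mathbb B$, then $D\cap F\subset CV^2\mathbb B$ for some $j$-dimensional subspace $F$. This is the volume ratio theorem of Szarek and Tomczak-Jaegermann (Pisier, 1989, Chapter 6).

They give the following variant of Kashin's theorem that a cube has a round shadow.

**Lemma 1.** *There is an absolute constant $c_0>0$ with the following property. Let $K\subset\mathbb R^{2j}$ be compact and convex, and let $a>0$. Suppose $K-K$ contains a symmetric convex body $Q\subset[-a,a]^{2j}$ with at least half the volume of that cube. Then the orthogonal projection of $K$ onto some $j$-dimensional subspace contains a ball of radius $c_0a\sqrt j$.*

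*Proof.* Put $d=2j$. We have $\int\operatorname{vol}(K\cap(x+Q))\,dx=\operatorname{vol}K\operatorname{vol}Q$. The integrand vanishes outside $K+Q$, which lies in a translate of $2(K-K)$ and so has volume at most $8^d\operatorname{vol}K$. Hence some $K'=K\cap(x+Q)$ has volume at least $8^{-d}\operatorname{vol}Q$.

Similarly, $\int\operatorname{vol}(K'\cap(y-K'))\,dy=(\operatorname{vol}K')^2$, and this integrand vanishes outside $2K'$. For some $y$, the symmetric body $L=(K'\cap(y-K'))-y/2$ therefore has volume at least $16^{-d}\operatorname{vol}Q\ge(a/16)^d$. Moreover $L\subset(K'-K')/2\subset Q\subset a\sqrt d\,\mathbb B$.

Set $L_0=L/(a\sqrt d)$. Since $\operatorname{vol}\mathbb B\le(5/\sqrt d)^d$, we have $\operatorname{vol}L_0\ge80^{-d}\operatorname{vol}\mathbb B$. Thus $L_0^\circ\supset\mathbb B$, and Santaló's inequality gives $\operatorname{vol}L_0^\circ\le80^d\operatorname{vol}\mathbb B$. The volume ratio theorem yields $F$ with $L_0^\circ\cap F\subset C\mathbb B$. By polarity, the projection of $L_0$ onto $F$ contains a ball of radius $1/C$. Finally, $K$ contains a translate of $L$. ∎

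**Lemma 2.** *(I) If $2j\le\dim\mathcal X$, then $\tau_j(\mathcal X)\ge c/\sqrt j$.*

*(II) If $\gamma$ is standard Gaussian in $\mathbb R^j$, then*
$$\tau_j(\mathcal X)\le\frac C{\sqrt j}\ \sup_{\operatorname{diam}(G\mathcal X)\le1}\ \mathbb E\max_{x,x'\in\mathcal X}\langle\gamma,G(x-x')\rangle .$$

*Proof.* (I) By John's theorem, some $G\in\mathbb R^{2j\times n}$ satisfies $(2j)^{-1/2}\mathbb B\subset G(\mathcal X-\mathcal X)\subset\mathbb B$. Apply Lemma 1 to $G\mathcal X$, with $a=1/(2j)$ and $Q$ the whole cube.

(II) If $G\mathcal X$ contains a ball of radius $r$, the maximum is at least $2r\|\gamma\|$. Also $\mathbb E\|\gamma\|\ge c\sqrt j$. ∎

### 2.2 Martingales

Let $\|\cdot\|_{\mathcal X}$ be the norm on $\operatorname{span}(\mathcal X-\mathcal X)$ with unit ball $\mathcal X-\mathcal X$. For points of $\mathcal X$ and independent uniform signs $\sigma_t$, put
$$\Phi(x_1,\dots,x_T)=\mathbb E_\sigma\Big\|\sum_{t<T}\sigma_t(x_{t+1}-x_t)\Big\|_{\mathcal X}.$$
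Define $\beta(\mathcal X)=\sup\mathbb E\,\Phi(\xi_1,\dots,\xi_T)$, over all $T$ and all $\mathcal X$-valued martingales on finite probability spaces. We have $1/2\le\beta(\mathcal X)\le\sqrt{\dim\mathcal X}$. For the first bound, move from the midpoint of a chord of norm one to its endpoints. The second follows from John's theorem.

For $1<r<\infty$, the UMD constant $\beta_r(E)$ of a normed space $E$ is the least constant such that
$$\Big\|\sum\sigma_td_t\Big\|_{L_r(E)}\le\beta_r(E)\Big\|\sum d_t\Big\|_{L_r(E)}$$
for all martingale differences $d_t$ and all fixed signs. Since $\|\xi_T-\xi_1\|_{\mathcal X}\le1$, the number $\beta(\mathcal X)$ is at most every UMD constant of $\|\cdot\|_{\mathcal X}$.

Write $p'=p/(p-1)$. The examples use the following known bounds.

- $\beta_p(\ell_p^n)\le\max\{p,p'\}-1$ (Burkholder, 1984).
- $\beta_p(S_p)\le C\max\{p,p'\}$ for Schatten norms (Randrianantoanina, 2002).
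- $\beta_r(E)\le100(r/p+r'/p')\beta_p(E)$ (Hytönen et al., 2016, Theorem 4.2.3).

### 2.3 Gaussian estimates

**(G1)** The largest absolute value of $N$ centered Gaussian variables of variance at most one has mean at most $C\sqrt{\log 2N}$.

**(G2)** Let $\nu\le L\|\cdot\|$ be a norm on $\mathbb R^N$. Let $g\in\mathbb R^N$ and $H\in\mathbb R^{N\times j}$ be standard Gaussian. With probability at least $3/4$, every unit vector $y$ satisfies $|\nu(Hy)-\mathbb E\nu(g)|\le CL\sqrt j$ (Vershynin, 2018, Chapter 11).

**(G3)** A standard Gaussian $d\times d$ matrix $M$ satisfies $\mathbb E\|M\|\le2\sqrt d$ and $\mathbb P(\|M^{-1}\|\ge t\sqrt d)\le2.35/t$ (Vershynin, 2018; Sankar, Spielman and Teng, 2006).

### 2.4 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $e_i$ is a coordinate vector. The unit ball of $\ell_p^n$ is $B_p^n$, and the probability simplex in $\mathbb R^N$ is $\Delta_N$. The letters $c,C$ denote positive absolute constants whose values may change.

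## 3. Optimization approach for problem (1)

### 3.1 The orthogonal primal-dual method

A *selection rule* is shown nonempty compact convex sets $\mathcal X\supset K_1\supset\dots\supset K_T$ one at a time. It chooses $x_t\in K_t$ before seeing $K_{t+1}$. It has *cost $B$* if $\Phi(x_1,\dots,x_T)\le B$ for every such sequence.

Given a rule and a level $\ell$, the orthogonal primal-dual method (OPDM) starts from $K_1=\{x\in\mathcal X:f(x)\le\ell\}$. For $t=1,\dots,T$ it performs
$$\begin{cases}\text{select }x_t\in K_t,\\ r_t=Ax_t-b,\\ K_{t+1}=\{x\in K_t:\ \langle A^Tr_t,x\rangle=\langle r_t,b\rangle\}.\end{cases}\tag{4}$$
Each step uses two products. If one of $K_1,\dots,K_T$ is empty, the method *rejects* $\ell$. If some $r_t=0$, it returns $x_t$. Otherwise it returns
$$\hat x=\frac{\sum_t\|r_t\|^{-2}x_t}{\sum_t\|r_t\|^{-2}}.$$

### 3.2 Interpretation of the OPDM

- **Mirror perspective.** Let $x_t$ minimize over $K_t$ a continuous strictly convex function $\psi$, extended by $+\infty$ outside $K_1$. When multipliers exist, $x_t=\nabla\psi^*(-A^Tv_t)$ with $v_t\in\operatorname{span}(r_1,\dots,r_{t-1})$. The dynamics of Zhao et al. (2022) also build the dual variable from past residuals, with prescribed weights. Here the weights are optimized again at every step.
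- **Krylov perspective.** On the Euclidean ball, with $f=0$ and $\psi=\|x\|^2$, the points $x_t$ are the iterates of Craig's method (1955).
- **Online perspective.** Selecting from nested convex sets is the setting of nested convex body chasing (Bubeck et al., 2020). The cost there is the length of the path. Here it is the norm of a randomly signed sum of the steps.

### 3.3 Existence of selection rules

The next lemma says that a deterministic selector can do as well on every sequence as martingales do on average.

**Lemma 3.** *For every $\mathcal X$ and $T$ there is a selection rule of cost $2\beta(\mathcal X)$.*

*Proof.* The selector and the player who presents the sets play a game of finite length with perfect information. By backward induction, either the rule exists or the second player has a strategy that forces $\Phi>2\beta$. Suppose such a strategy exists, and fix $\eta>0$.

For a history $P=(x_1,\dots,x_{t-1})$, let $K(P)$ be the set $K_t$ that this strategy presents. Working backward in $t$, we define a center $z(P)\in K(P)$ and a finitely supported distribution for the move $x_t$.

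For $t=T$, choose any $z(P)\in K(P)$ and play it.

For $t<T$, choose points $u_1,\dots,u_N\in K(P)$ and a continuous partition of unity $(\varphi_i)$ on $K(P)$ such that $\varphi_i(x)=0$ whenever $\|x-u_i\|_{\mathcal X}\ge\eta$. Each center $z(P,u_i)$ lies in $K(P,u_i)\subset K(P)$. The continuous map
$$x\mapsto\sum_i\varphi_i(x)\,z(P,u_i)$$
therefore sends $K(P)$ into itself. Let $z(P)$ be a fixed point, which exists by Brouwer's theorem. Play $u_i$ with probability $\varphi_i(z(P))$.

Under this random play, the fixed point equation says that $\xi_t=z(x_1,\dots,x_{t-1})$ is a martingale. Its probability space is finite, and $\|\xi_t-x_t\|_{\mathcal X}<\eta$. Every play has $\Phi(x_1,\dots,x_T)>2\beta$, so
$$\beta\ge\mathbb E\,\Phi(\xi_1,\dots,\xi_T)\ge2\beta-2T\eta.$$
This is false for small $\eta$. ∎

On $\ell_p$ balls with $p\le2$, an ordinary mirror map is almost as good. The proof uses the dyadic argument of Rademacher and Menshov.

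**Lemma 4.** *Let $1<p\le2$ and $\mathcal X\subset B_p^n$. Let $x_t$ minimize $\psi(x)=\|x\|_p^p$ over $K_t$. Then*
$$\mathbb E_\sigma\Big\|\sum_{t<T}\sigma_t(x_{t+1}-x_t)\Big\|_p\le\frac{C\log 2T}{p-1}.$$
*This rule thus has cost $C\log(2T)/(p-1)$ on $B_p^n$. With $p'=\max\{2,\log N\}$, it has cost $C\log(2T)\log(2N)$ on $\Delta_N$.*

*Proof.* Put $a=2/(p-1)$ and $\delta(u,v)=(u-v)^2\max\{|u|,|v|\}^{p-2}$, with $\delta(0,0)=0$. For $s<t$ we have $x_t\in K_s$, so $\langle\nabla\psi(x_s),x_t-x_s\rangle\ge0$. Taylor's formula with integral remainder then gives
$$\sum_i\delta(x_{s,i},x_{t,i})\le a\,(\psi(x_t)-\psi(x_s)).\tag{5}$$

Let $\phi(u)=\operatorname{sign}(u)|u|^{p/2}$, applied coordinatewise. Checking equal and opposite signs separately shows that $(\phi(u)-\phi(v))^2\le4\delta(u,v)$. Since $0\le\psi\le1$, inequality (5) implies $\sum\|\phi(x_t)-\phi(x_s)\|^2\le4a$ over any family of nonoverlapping intervals $[s,t]$.

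Every interval $[1,t]$ is a union of dyadic intervals $[1+l2^h,1+(l+1)2^h]$, with at most one for each scale $h$. Put $\mu_i=\max_t|x_{t,i}|$. In each coordinate, bound the increment at scale $h$ by the Euclidean norm of all increments at that scale. Minkowski's inequality gives
$$\Big(\sum_i\mu_i^p\Big)^{1/2}\le W:=1+2\sqrt a\,(1+\log_2T).$$

Let $D_i=\sum_t\delta(x_{t,i},x_{t+1,i})$. Then $\sum_iD_i\le a$ and $\sum_t(x_{t+1,i}-x_{t,i})^2\le\mu_i^{2-p}D_i$. By the inequalities of Jensen and Hölder,
$$\mathbb E_\sigma\Big\|\sum_t\sigma_t(x_{t+1}-x_t)\Big\|_p^p\le\sum_i(\mu_i^{2-p}D_i)^{p/2}\le W^{2-p}a^{p/2}\le(W\sqrt a)^p.$$
For the simplex, use $\|x\|_1\le N^{1/p'}\|x\|_p\le e\|x\|_p$. ∎

### 3.4 Convergence rate of the OPDM

**Theorem 5.** *Suppose (2) holds. Run the OPDM for $T=8j$ steps with a rule of cost $B>0$. Then the following statements are true.*

*(I) If the method rejects $\ell$, then $\ell<f^*$. Otherwise $\hat x\in\mathcal X$, $f(\hat x)\le\ell$, and*
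$$\|A\hat x-b\|\le\frac{B\,\tau_j(\mathcal X)}{c_0\,j}.\tag{6}$$

*(II) $R_{16j}(\mathcal X)\le C\beta(\mathcal X)\tau_j(\mathcal X)/j$.*

*(III) For every integer $L\ge0$, a total of $16j(L+1)$ products gives a point $\hat x\in\mathcal X$ that satisfies (6) and*
$$f(\hat x)-f^*\le2^{-L}\big(\max_{\mathcal X}f-\min_{\mathcal X}f\big).$$

*Proof.* (I) Every solution of $Ax=b$ satisfies the equations added in (4). If $\ell\ge f^*$, each $K_t$ therefore contains an optimal point, and $\ell$ is not rejected.

Suppose $\ell$ is not rejected. The output lies in $K_1$ by convexity, and we may assume all $r_t\ne0$. For $s<t$, the inclusion $x_t\in K_{s+1}$ gives $\langle r_s,r_t\rangle=0$. Hence
$$\|A\hat x-b\|=\Big(\sum_t\|r_t\|^{-2}\Big)^{-1/2}.\tag{7}$$

We show that many large residuals force a round shadow. Let $\rho>0$, and suppose more than $4j$ residuals have norm greater than $\rho$. Split the indices into the pairs $(1,2),(3,4),\dots$. At least $2j$ pairs contain such a residual. Choose $2j$ of them, and let $u_1,\dots,u_{2j}$ be the corresponding steps $x_{t+1}-x_t$.

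Each $Au_i$ is the difference of two orthogonal residuals, and different pairs use different residuals. The vectors $Au_i$ are thus mutually orthogonal and have norm greater than $\rho$. Define $G\in\mathbb R^{2j\times n}$ by
$$(Gx)_i=\rho\,\frac{\langle Au_i,Ax\rangle}{\|Au_i\|^2}.$$
Bessel's inequality gives $\|Gx\|\le\|Ax\|$, so $\operatorname{diam}(G\mathcal X)\le1$. Also $Gu_i=\rho e_i$.

Let $\theta$ be uniform on $[-1,1]^{2j}$. Given $\theta$, draw independent signs with means $\theta_i$ on the chosen steps and mean zero on the others. Unconditionally these signs are independent and uniform, so Jensen's inequality gives
$$\mathbb E\Big\|\sum_i\theta_iu_i\Big\|_{\mathcal X}\le\Phi(x_1,\dots,x_T)\le B.$$
By Markov's inequality, the symmetric convex body
$$Q_0=\Big\{\theta\in[-1,1]^{2j}:\ \Big\|\sum_i\theta_iu_i\Big\|_{\mathcal X}\le2B\Big\}$$
has at least half the volume of the cube. Moreover $\frac{\rho}{2B}Q_0\subset G\mathcal X-G\mathcal X$. Lemma 1 now gives $\tau_j\ge c_0\rho\sqrt j/(2B)$, that is,
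$$\rho\le\rho_*:=\frac{2B\tau_j}{c_0\sqrt j}.$$
If more than $4j$ residuals exceeded $\rho_*$, they would all exceed some $\rho>\rho_*$, which is impossible. At least $4j$ residuals therefore have norm at most $\rho_*$. Equation (7) gives $\|A\hat x-b\|\le\rho_*/\sqrt{4j}$, which is (6).

(II) Apply (I) with $f=0$, $\ell=0$ and the rule of Lemma 3.

(III) We bisect on the level. Start with $\ell_-=\min_{\mathcal X}f$ and $\ell_+=\max_{\mathcal X}f$, and run the method once at level $\ell_+$. Then run it $L$ more times, each time at the current midpoint. A rejected level replaces $\ell_-$. An accepted level replaces $\ell_+$, and its output replaces $\hat x$. Throughout, $\ell_-\le f^*$, $f(\hat x)\le\ell_+$, and (6) holds. Each run halves $\ell_+-\ell_-$. ∎

## 4. Lower bounds for problem (1)

All lower bounds use $f=0$. They remain valid if the output may lie outside $\mathcal X$.

### 4.1 Deterministic methods

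The next lemma is an abstract form of the resisting oracle of Nemirovsky (1992). Kornowski and Shamir (2025) use a similar bidiagonal construction.

**Lemma 6.** *Fix $\Lambda>0$. Suppose an adversary is shown vectors $u_1,\dots,u_{k+1}$ one at a time and answers $u_j$ with a linear functional $h_j$ that vanishes on $u_1,\dots,u_j$. Put $h_0=0$. Suppose it can always ensure that:*

*(a) some $x^*\in\mathcal X$ satisfies $h_j(x^*)=1$ for all $j\ge1$;*

*(b) $\sum_{j=1}^{k+1}(h_j(x)-h_{j-1}(x))^2\le\Lambda^2$ for all $x\in\mathcal X$.*

*Then $R_k(\mathcal X)\ge1/(2\Lambda\sqrt{k+1})$.*

*Proof.* Allow the method to request both $Au_j$ and $A^Ty_j$ in each round $j\le k$, and let $u_{k+1}$ be its output. Fix a unit vector $v_1\in\mathbb R^{2k+1}$ and put $b=v_1/(2\Lambda)$. Answer round $j$ with the operator
$$A_j=\frac1{2\Lambda}\sum_{i\le j}v_i\,(h_i-h_{i-1}).$$
Then choose a unit vector $v_{j+1}$ orthogonal to $v_1,\dots,v_j,y_1,\dots,y_j$.

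Let $A=A_{k+1}$. Its terms with $i>j$ vanish on $u_j$ and are orthogonal to $y_j$, so all answers agree with $A$. Condition (a) gives $Ax^*=b$, and (b) gives $\operatorname{diam}(A\mathcal X)\le1$. Finally,
$$\Big\langle\sum_iv_i,\ Au_{k+1}-b\Big\rangle=\frac{h_{k+1}(u_{k+1})-1}{2\Lambda}=-\frac1{2\Lambda},$$
and $\|\sum_iv_i\|=\sqrt{k+1}$. ∎

**Theorem 7.** *(I) For every $\mathcal X$ and $k\ge0$, we have $R_k(\mathcal X)\ge\tau_{2k+3}(\mathcal X)/(4(k+1))$.*

*(II) If $N\ge(k+1)2^{k+2}$, then $R_k(\Delta_N)\ge1/(2\sqrt{6(k+1)})$. Hence $\beta(\mathcal X)$ cannot be replaced by an absolute constant in (3).*

*Proof.* (I) Let $G\mathcal X\subset\mathbb R^{2k+3}$ have diameter at most one and contain $z_0+r\mathbb B$, with $r>0$. Choose a unit vector $q_j$ orthogonal to $z_0,Gu_1,\dots,Gu_j,q_1,\dots,q_{j-1}$, and put
$$h_j(x)=\frac{\sqrt{k+1}}r\langle q_j,Gx\rangle.$$
Condition (a) holds at any $x^*\in\mathcal X$ with $Gx^*=z_0+r\sum_jq_j/\sqrt{k+1}$. For $x\in\mathcal X$ we have $\sum_j\langle q_j,Gx\rangle^2\le\|Gx-z_0\|^2\le1$. Thus (b) holds with $\Lambda=2\sqrt{k+1}/r$, and Lemma 6 applies.

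(II) Put $S_0=\{1,\dots,N\}$. Let $h_j$ be a vertex of the polytope of vectors in $[-1,1]^N$ that are supported on $S_{j-1}$ and orthogonal to $u_1,\dots,u_j$. All but at most $j$ of its entries on $S_{j-1}$ equal $\pm1$. After changing its sign if necessary, the set $S_j=\{i:h_{j,i}=1\}$ satisfies $|S_j|\ge(|S_{j-1}|-k-1)/2$.

Hence $|S_{k+1}|\ge N2^{-k-1}-(k+1)>0$, which gives (a). Each coordinate of $h_1,h_2,\dots$ consists of a run of ones, then at most one other value in $[-1,1]$, then zeros. So (b) holds with $\Lambda^2=6$ at the vertices of $\Delta_N$, and by convexity on all of it. The last assertion follows from $\tau_j\le1/2$. ∎

### 4.2 Randomized methods

A randomized method has a fixed budget of products. Its queries and output are measurable functions of $b$, of earlier answers and of an independent seed.

We need a Euclidean lower bound in dimension proportional to $k$. Conditioning a Gaussian matrix on adaptive queries follows the approach of Braverman et al. (2020).

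**Lemma 8.** *Let $k\ge1$, $d=2k+4$, and let $M$ be a standard Gaussian $d\times d$ matrix. Suppose a method makes $k$ products with $M$ or $M^T$ and outputs $\hat w$. With probability at least $1/2$,*
$$\|M\|\le C_1\sqrt d,\qquad\|M^{-1}e_1\|\le C_1,\qquad\|M\hat w-e_1\|\ge c/\sqrt d,$$
*where $C_1$ is an absolute constant.*

*Proof.* Fix the seed and reveal the first row $a^T$ of $M$. Let $\Gamma_0$ consist of the other rows, and let $z$ be a unit vector in its kernel. Then $w=M^{-1}e_1=z/\langle a,z\rangle$, so $1/\|w\|$ is the absolute value of a standard Gaussian variable.

We reveal additional information so that, after $i$ products, the unknown part is a standard Gaussian $(d-1-i)\times(d-i)$ matrix $\Gamma_i$ acting on a known subspace $H_i$. The next product then reduces to one product with $\Gamma_i$ or $\Gamma_i^T$. We may take its argument to be a unit vector.

- For a query $\Gamma_iu$, reveal $g=\Gamma_iu$ and then $\Gamma_i^Tg$. In orthonormal bases beginning with $u$ and $g/\|g\|$,
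$$\Gamma_i=\begin{pmatrix}\|g\|&\gamma^T\\0&\Gamma_{i+1}\end{pmatrix}.$$
- For a query $\Gamma_i^Ty$, reveal $\gamma=\Gamma_i^Ty$ and then $\Gamma_i\gamma$. In orthonormal bases beginning with $\gamma/\|\gamma\|$ and $y$,
$$\Gamma_i=\begin{pmatrix}\|\gamma\|&0\\g&\Gamma_{i+1}\end{pmatrix}.$$

In both cases rotation invariance shows that, given the past, $g$, $\gamma$ and $\Gamma_{i+1}$ are independent and standard Gaussian. This completes the induction.

Let $z_i$ be the projection of $z$ onto $H_i$. The block forms show that $z_i$ spans $\ker\Gamma_i$. In the second case $z_i=(0,z_{i+1})$. In the first case $z_i=(-\langle\gamma,z_{i+1}\rangle/\|g\|,\ z_{i+1})$, and the line through $z_{i+1}$ depends only on $\Gamma_{i+1}$. Using $\log(1+s)\le s$ and $\mathbb E\|g\|^{-2}=1/(d-3-i)$ in the first case, we obtain
$$\mathbb E\log\frac1{\|z_k\|^2}=\sum_{i<k}\mathbb E\log\frac{\|z_i\|^2}{\|z_{i+1}\|^2}\le\sum_{i<k}\frac1{d-3-i}<1.$$
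The logarithm is nonnegative, so $\|z_k\|\ge e^{-10}$ except with probability $1/20$.

Given everything revealed, $\ker\Gamma_k$ is a uniformly random line in $H_k$, and $\dim H_k\ge5$. If the projection of $\hat w$ onto $H_k$ is nonzero, its squared cosine with this line has mean at most $1/5$. That squared cosine exceeds $4/5$ with probability at most $1/4$. Outside this event, and also when the projection is zero,
$$\|\hat w-w\|\ge\|w\|\,\|z_k\|/\sqrt5.$$

For large $C_1$, each of the four inequalities
$$\|w\|\ge1/C_1,\qquad\|w\|\le C_1,\qquad\|M\|\le C_1\sqrt d,\qquad\|M^{-1}\|\le C_1\sqrt d$$
fails with probability at most $1/20$, by the law of $\|w\|$ and (G3). The failure probabilities sum to at most $1/2$. The conclusion follows from $\|M\hat w-e_1\|\ge\|\hat w-w\|/\|M^{-1}\|$. ∎**Theorem 9.** *For every $\mathcal X$, every randomized method with $k$ products has expected residual at least $c\,\tau_{2k+6}(\mathcal X)/(2k+6)$ on some instance satisfying (2).*

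*Proof.* Put $d=2k+6$. Let $G\mathcal X\subset\mathbb R^d$ have diameter at most one and contain $z_0+r\mathbb B$, with $r>0$. Define
$$A=\frac{MG}{C_1\sqrt d},\qquad b=\frac{Mz_0+re_1/C_1}{C_1\sqrt d}.$$
The method can be simulated with $k+1$ products with $M$ or $M^T$, one of which computes $b$.

On the event of Lemma 8, $\operatorname{diam}(A\mathcal X)\le1$. The point $z_0+rM^{-1}e_1/C_1$ then lies in $G\mathcal X$, so the instance is feasible. With $\hat w=C_1(G\hat x-z_0)/r$, the same event gives
$$\|A\hat x-b\|=\frac r{C_1^2\sqrt d}\|M\hat w-e_1\|\ge\frac{cr}d.$$
The event has probability at least $1/2$. Averaging over the matrices $M$ for which (2) holds gives the required instance. ∎

### 4.3 The optimal number of products

**Theorem 10.** *For every set $\mathcal X$ as in (2) and every $\varepsilon>0$, the following statements are true.*

*(I)*
$$\frac{\kappa_{\mathcal X}(\varepsilon)-6}4\le\mathcal N_{\mathcal X}(\varepsilon)\le C\beta(\mathcal X)\,\kappa_{\mathcal X}(\varepsilon).$$

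*(II) A randomized method with worst-case expected residual at most $\varepsilon$ needs at least $c\kappa_{\mathcal X}(\varepsilon)-3$ products.*

*(III) Under (2), for $0<\delta\le1/2$, a deterministic method with $C\beta(\mathcal X)\kappa_{\mathcal X}(\varepsilon)\log(1/\delta)$ products finds $\hat x\in\mathcal X$ with*
$$\|A\hat x-b\|\le\varepsilon,\qquad f(\hat x)-f^*\le\delta\big(\max_{\mathcal X}f-\min_{\mathcal X}f\big).$$

*(IV) If $k\ge1$ and $\dim\mathcal X\ge4k+12$, every method with $k$ products has worst-case expected residual at least $ck^{-3/2}$.*

*Proof.* Since $\tau_j$ is nonincreasing,
$$\kappa_{\mathcal X}(\varepsilon/\lambda)\le\lceil\lambda\rceil\,\kappa_{\mathcal X}(\varepsilon)\qquad(\lambda\ge1).\tag{8}$$
The upper bound in (I), and statement (III), follow from Theorem 5, Lemma 3 and (8) with $\lambda=C\beta(\mathcal X)$.

If $k$ products guarantee residual $\varepsilon$ deterministically, Theorem 7 gives $\kappa_{\mathcal X}(2\varepsilon)\le2k+3$. By (8), $\kappa_{\mathcal X}(\varepsilon)\le4k+6$, which is the lower bound in (I). Statement (II) follows in the same way from Theorem 9. Statement (IV) follows from Theorems 7 and 9 and Lemma 2(I). ∎

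Theorems 5 and 7 also give (3). By (IV), no mirror map on any high-dimensional set turns a continuous-time $O(1/t^2)$ residual into a dimension-free worst-case $O(1/k^2)$ residual under (2).

## 5. Examples

Each case evaluates (3); for $k<16$ the upper bounds follow from $R_k\le1$. All the lower bounds also hold for randomized methods.

**Case 1: $\ell_p$ balls.** Let $1<p<\infty$, $q=p'$ and $\mathcal X=B_p^n$. Burkholder's bound gives $\beta\le\max\{p,q\}-1$.

The columns of any $G$ with $\operatorname{diam}(G\mathcal X)\le1$ have norm at most one, so $\mathbb E\|G^T\gamma\|_q\le C\sqrt q\,n^{1/q}$. Lemma 2(II) gives $\tau_j\le C\min\{1,\sqrt q\,n^{1/q}/\sqrt j\}$.

Conversely, let $j\le cn$ and apply (G2) to the $\ell_1$ and $\ell_q$ norms. This gives a matrix $H$ such that, for every unit $y$,
$$cn^{1/q}\le n^{1/q-1}\|Hy\|_1\le\|Hy\|_q\le C(\sqrt q\,n^{1/q}+\sqrt j).$$
Since $\|Hy\|_q$ is the support function of $H^T\mathcal X$, we get $\tau_j\ge c\min\{q^{-1/2},n^{1/q}/\sqrt j\}$. Therefore, with constants depending only on $p$,
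$$R_k(B_p^n)\asymp\min\Big\{\frac1k,\ \frac{n^{1-1/p}}{k^{3/2}}\Big\},\qquad1\le k\le cn.$$
For $p\ge2$ the rate is $1/k$. For $p<2$ it improves on $1/k$ once $k$ exceeds the order of $n^{2-2/p}$.

**Case 2: simplices and polytopes.** Let $\mathcal X$ have $N$ vertices. By (G1) and Lemma 2(II), $\tau_j\le C\sqrt{\log(2N)/j}$.

A martingale in $\mathcal X$ lifts to $\Delta_N$: lift its final value and take conditional expectations. Hence $\beta(\mathcal X)\le\beta(\Delta_N)$. Comparing $\ell_1$ with $\ell_p$ for $p'=\max\{2,\log N\}$ gives $\beta(\Delta_N)\le C\log2N$. For $\dim\mathcal X\ge4k+12$,
$$ck^{-3/2}\le R_k(\mathcal X)\le C(\log2N)^{3/2}k^{-3/2}.$$
This recovers the known exponent for the simplex and explains it: the shadows of a simplex are, up to a logarithm, as far from round as Lemma 2(I) permits.

**Case 3: the spectrahedron.** Let $\mathcal X$ be the positive semidefinite $d\times d$ matrices of trace one. Then $\|\cdot\|_{\mathcal X}$ is half the nuclear norm on trace-zero symmetric matrices. Comparison with $S_p$ gives $\beta\le C\log2d$.

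Take a $1/4$-net $S$ of the unit sphere with $|S|\le9^d$, and fix $u_0\in S$. Every symmetric $Y$ satisfies $\|Y\|\le2\max_{u\in S}|u^TYu|$. Applying this to $Y-(u_0^TYu_0)I$ yields
$$\lambda_{\max}(Y)-\lambda_{\min}(Y)\le4\max_{u\in S}|\langle Y,uu^T-u_0u_0^T\rangle|.$$
By (G1) and Lemma 2(II), $\tau_j\le C\min\{1,\sqrt{d/j}\}$.

For the converse, work in the Euclidean space of trace-zero symmetric matrices. The nuclear and spectral norms have Gaussian means of order $d^{3/2}$ and $\sqrt d$. They are at most $\sqrt d$ and $1$ times the Frobenius norm, respectively. For $j\le cd^2$, (G2) gives $H$ such that every unit $y$ satisfies
$$c\sqrt d\le\frac{\|Hy\|_{S_1}}{2d}\le\lambda_{\max}(Hy)\le C(\sqrt d+\sqrt j).$$
The support function of $H^T\mathcal X$ is $\lambda_{\max}(Hy)$, so $\tau_j\asymp\min\{1,\sqrt{d/j}\}$. For $1\le k\le cd^2$,
$$c\min\Big\{\frac1k,\frac{\sqrt d}{k^{3/2}}\Big\}\le R_k(\mathcal X)\le C\log(2d)\min\Big\{\frac1k,\frac{\sqrt d}{k^{3/2}}\Big\}.$$

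**Case 4: resource allocation and boxes.** Let $\mathcal X=(\Delta_N)^s$ with $N\ge2$, so that $s$ agents each choose from a simplex and are coupled by $Ax=b$. The case $N=2$ is a box.

Here $\|x\|_{\mathcal X}=\frac12\max_i\|x_i\|_1$. Compare this with the $\ell_r(\ell_p)$ norm, where $r=\max\{2,\log s\}$ and $p'=\max\{2,\log N\}$. Section 2.2 gives $\beta\le C\beta_r(\ell_p^N)\le C\log(2s)\log(2N)$. There are $N^s$ vertices, so $\tau_j\le C\min\{1,\sqrt{s\log(2N)/j}\}$.

For $2j\le s(N-1)$, project onto $2j$ coordinates taken from $\min\{s,2j\}$ blocks. Use at most $l=\lceil2j/s\rceil\le N-1$ coordinates from each block. The image contains $[0,1/l]^{2j}$ and has diameter at most $\sqrt{2\min\{s,2j\}}$. Lemma 1 gives $\tau_j\ge c\min\{1,\sqrt{s/j}\}$. For $4k+12\le s(N-1)$,
$$c\min\Big\{\frac1k,\frac{\sqrt s}{k^{3/2}}\Big\}\le R_k(\mathcal X)\le C\log(2s)\log^{3/2}(2N)\min\Big\{\frac1k,\frac{\sqrt s}{k^{3/2}}\Big\}.$$
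The advantage of simplex geometry is thus unavailable until the number of products exceeds the order of the number of agents.
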